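\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\title{Estimating the Variance of a Spherical Gaussian Mixture\\ with Arbitrary Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common variance of a mixture of $k$ identical spherical Gaussians in $\R^n$ can be estimated by projecting the data onto a line. With $N$ samples and no separation, the best possible error on the line is $N^{-1/(2k)}$. We ask how much the projection loses. Let $m$ be the least integer with $\binom{n+m}{m}>k$. We show that error $N^{-1/(2m)}$ is always achievable. In the plane this is the minimax rate for every $k$, so the exponent changes exactly at the triangular numbers. In three dimensions the rate is optimal for more than half of the values of $k$, and its sample complexity exponent is always optimal to within one. For fixed $m$ and large $n$ it is optimal for all $k$ exceeding the least possible value by a factor $1+O(1/n)$. It is not always optimal: for $k=n+1$ and $n\ge3$ the minimax rate is $N^{-5/18}$, and it becomes $N^{-1/3}$ if the mixing weights are bounded below. The lower bounds come from new constructions of mixtures with equal moments and different variances. The exponent $5/18$ comes from a stability bound for the covariance of a distribution on the vertices of a simplex, given its third moments.
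\end{abstract}

\section{Introduction}

A mixture of $k$ identical spherical Gaussians has one scale parameter, the common variance $\sigma^2$, and many methods for learning the means need to know it first. In their work on learning with arbitrary separation, Belkin and Sinha \cite{BS} observed that projection onto a line preserves $\sigma^2$. They project the sample onto an arbitrary line and apply the estimator of Lindsay \cite{Lin}, the smallest positive root of a Hankel determinant of Hermite moments. Wu and Yang \cite{WY} later proved that on the line this estimator has worst-case error of order $N^{-1/(2k)}$, and that no estimator does better.

Later work has kept this exponent in higher dimension. Doss, Wu, Yang and Zhou \cite{DWYZ} gave an upper bound for the mixing distribution, under an unknown spherical covariance, that inherits the one-dimensional exponent. Bui \cite{Bui} proved that the minimax rate for an \emph{arbitrary} shared covariance matrix is $(n/N)^{1/(2k)}$. Nguyen, Le, Rinaldo and Ho \cite{NLRH} determined how such rates depend on the separation. The last two papers point out that their lower bounds do not cover the spherical model. Indeed, if $k\le n$ then $\sigma^2$ is the smallest eigenvalue of the covariance of the mixture \cite{HK}, and the rate is $N^{-1/2}$. To our knowledge, the rate has not been determined for any pair with $2\le n<k$. Agostini, Am\'endola and Ranestad \cite{AAR} study the related question of which moments identify a generic mixture with a shared covariance.

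In this paper we show that the dimension changes the exponent drastically. What matters is the least degree $m$ such that every $k$ points of $\R^n$ lie on a hypersurface of degree $m$. The variance can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2m})$ samples. We prove that this is optimal for all $k$ in the plane, and for wide ranges of $k$ in higher dimensions. For instance, twenty components need $\epsilon^{-40}$ samples on the line, $\epsilon^{-12}$ in the plane, and $\epsilon^{-4}$ in $\R^5$. We also find that the exponent need not be an integer: for $n+1$ components in dimension $n\ge3$ the sample complexity is of order $\epsilon^{-18/5}$.

The estimator behind the general upper bound is not new. It is the multivariate form of Lindsay's estimator, known in hypersurface fitting as adjusted least squares. It is due to Kukush, Markovsky and Van Huffel for quadrics, and to Shklyar and Markovsky in general; see \cite{UM}. The consistency theorem quoted there assumes that the hypersurface is unique. We need a bound that is uniform over degenerate configurations, and obtain it by extending the moment comparison argument of \cite{WY}.

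Most of the work is in the lower bounds. On the line, one compares a single Gaussian with a mixture built from Gauss quadrature \cite{WY}. This cannot give the right thresholds in higher dimension. By M\"oller's bound \cite{Mol,HN}, a cubature formula of degree $2m-1$ for the Gaussian needs at least $m(m+1)/2+\lfloor m/2\rfloor$ nodes in the plane, and at least about $2n^{m-1}/(m-1)!$ nodes for large $n$. We let both mixtures have many components, and need only $m(m+1)/2$ and about $n^{m-1}/(m-1)!$ of them, respectively. The constructions use two familiar devices: distant atoms to adjust the highest moments, and Sobolev's reduction to invariant polynomials. In three dimensions we start from the node sets of Berens, Schmid and Xu \cite{BSX}.

For $k=n+1$ we use Aronhold's invariant of ternary cubics, and a quantitative case of Kruskal's uniqueness theorem \cite{Kru}. A general robust version of that theorem appears in \cite{BCV}. We prove our own because the exponent $5/18$ requires the exact dependence on the smallest weight.

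Our constants depend on $n$ and $k$, and we do not settle every pair. In particular, for fixed $n\ge4$ and large $k$ we determine the exponent only within a factor of two.

\section{Outline of the argument}\label{sec:outline}

We observe $N$ independent points from $\nu*\cN(0,\sigma^2I)$. Here $\nu$ is a probability measure with at most $k$ atoms in $[-1,1]^n$, and $\sigma^2\in[1,2]$. Nothing is assumed about separation or weights. The minimax risk is
\[
R_N(n,k)=\inf_{\hat\sigma^2}\ \sup_{\nu,\sigma}\ \E|\hat\sigma^2-\sigma^2| .
\]
Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and $k$.

Let $\cP_r$ be the space of polynomials of degree at most $r$ on $\R^n$, and let $D(n,r)=\binom{n+r}{r}$ be its dimension. Define $m=m(n,k)\ge1$ by
\[
D(n,m-1)\le k<D(n,m).
\]
Thus $m(1,k)=k$ and $m(2,k)=\lfloor(\sqrt{8k+1}-1)/2\rfloor$.

We regard measures as linear functionals on polynomials. For a functional $L$ put $\|L\|_r=\max_{|\beta|\le r}|L(x^\beta)|$. For a polynomial $q$, let $\|q\|$ be the Euclidean norm of its coefficients. The operators $H_t=e^{t\Delta/2}$, $t\in\R$, form a group acting on each $\cP_r$. For $t\ge0$ we have $H_tf(x)=\E f(x+\sqrt t Z)$ with $Z\sim\cN(0,I)$. So the functional of $\mu*\cN(0,tI)$ is $\mu H_t$.

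The estimator is the following.

\medskip
\noindent\textbf{Parameter:} $k$.\\
\textbf{Input:} sample points $X_1,\dots,X_N\in\R^n$.\\
\textbf{Output:} an estimate $\hat\sigma^2$.

\textbf{Step 1.} Form the matrix $\hat M(\tau)$ with entries $\frac1N\sum_i(H_{-\tau}x^{\beta+\gamma})(X_i)$, where $|\beta|,|\gamma|\le m$. Its order is $D(n,m)\le(n+1)k$.

\textbf{Step 2.} Return the smallest root of $\det\hat M(\tau)$ in $[0,2]$, or $2$ if there is none.
\medskip

For the lower bounds, call $(\mu,\nu)$ an \emph{$r$-pair of size $k$} if $\mu$ and $\nu$ are nonzero finite positive measures on $\R^n$, each has at most $k$ atoms, and
\[
\mu H_1=\nu\quad\text{on }\cP_r .
\]
The total masses are then equal and can be normalized to one. By dilation, it is enough to have $\mu H_t=\nu$ on $\cP_r$ for some $t>0$. The argument has four parts.

\begin{enumerate}
\item (Upper bound.) Some $q\in\cP_m$ of norm one vanishes at all the means. Extra Gaussian noise of variance $t$ makes the expectation of $q^2$ at least of order $t^m$. Hence $t^m$ cannot be much larger than the sampling error $N^{-1/2}$.

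\item (Reduction to moments.) An $(r-1)$-pair of size $k$ gives $R_N\gtrsim N^{-1/r}$. So we look for $(2m-1)$-pairs of size close to $D(n,m-1)$.

\item (Construction of pairs.) Light, distant atoms can correct two further degrees while hardly affecting the lower ones. In the plane, positivity of the discrepancy lets us do this with the least possible number of atoms. In high dimension we do it with orbits of the symmetric group. In three dimensions we instead perturb two measures with equal moments.

\item (The case $k=n+1$.) Suppose the moments of two mixtures agree within $\eta$ and their variances differ by $t$. The fourth moments then bound the smallest weight from below. Given that bound, the third moments determine the covariance of the means stably. Together these facts give $\eta\gtrsim t^{9/5}$.
\end{enumerate}

\section{Main Results}

We begin with the reduction of lower bounds to moments. It is a standard two-point argument, as in \cite{WY}, and is proved in Appendix~\ref{app:aux}.

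\begin{lemma}[Reduction to moments]\label{lem:twopoint}
Fix $r\ge1$. Let $\mu,\nu$ be probability measures with at most $k$ atoms in $[-1,1]^n$, let $\nu$ have mean zero, and let $0<t\le1/4$. There is $c=c(n,r)>0$ such that, if
\[
\Gamma:=\|\mu H_t-\nu\|_{r-1}+\mu(|x|^r)+\nu(|x|^r)+t^{r/2}\le cN^{-1/2},
\]
then every estimator has expected error at least $t/8$ at one of the mixtures $\nu*\cN(0,I)$ and $\mu*\cN(0,(1+t)I)$. In particular, an $(r-1)$-pair of size $k$ gives $R_N(n,k)\ge c'N^{-1/r}$, with $c'>0$ depending on the pair.
\end{lemma}

Next we analyze the estimator.

\begin{theorem}[Upper bound in $\R^n$]\label{thm:upper}
The estimator of Section~\ref{sec:outline} satisfies $\E|\hat\sigma^2-\sigma^2|\lesssim N^{-1/(2m)}$, uniformly over the model.
\end{theorem}

\begin{proof}
Let $P_N$ be the empirical measure and put $\eta=\|P_N-\nu H_{\sigma^2}\|_{2m}$. Moments of each fixed order are bounded over the model, so $\E\eta\lesssim N^{-1/2}$. Put $t=|\hat\sigma^2-\sigma^2|\le2$. By Jensen's inequality it suffices to prove $t^m\lesssim\eta$, and we may assume $\eta\le1$.

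Let $\hat L=P_NH_{-\hat\sigma^2}$. Then $\hat L(1)=1$ and $\|\hat L\|_{2m}\lesssim1$. The matrix $\hat M(0)$ is positive semidefinite, and no eigenvalue of $\hat M(\tau)$ vanishes for $0\le\tau<\hat\sigma^2$. Hence $\hat L(q^2)\ge0$ for all $q\in\cP_m$. So Lemma~\ref{lem:heat} in the Appendix applies to both $\hat L$ and $\nu$.

Suppose $\hat\sigma^2\ge\sigma^2$. Since $D(n,m)>k$, some $q\in\cP_m$ with $\|q\|=1$ vanishes at every atom of $\nu$. Then
\[
t^m\lesssim\hat LH_t(q^2)=(\hat LH_t-\nu)(q^2)=(P_N-\nu H_{\sigma^2})(H_{-\sigma^2}q^2)\lesssim\eta .
\]
Suppose $\hat\sigma^2<\sigma^2$. Then $\hat M(\hat\sigma^2)$ is singular, so $\hat L(q^2)=0$ for some $q\in\cP_m$ with $\|q\|=1$. Now
\[
t^m\lesssim\nu H_t(q^2)=(\nu H_t-\hat L)(q^2)=(\nu H_{\sigma^2}-P_N)(H_{-\hat\sigma^2}q^2)\lesssim\eta .\qedhere
\]
\end{proof}

The next two theorems are the core of the paper. Define
\[
K(n,m)=1+\sum_{j=1}^{m-1}\left[\binom{n+1}{j}+\sum_{\ell=1}^{j-1}\binom{n+1}{\ell}\binom{2j-\ell}{\ell-1}\right].
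\]
Then $K(n,1)=1$, $K(n,2)=n+2$ and $K(n,3)=D(n,2)+n+2$. For fixed $m$ we have $K(n,m)\le(1+C_m/n)\,D(n,m-1)$, where $C_m$ depends only on $m$.

\begin{theorem}[Mixtures with equal moments]\label{thm:pairs}
Let $m\ge1$ be any integer.
\begin{enumerate}
\item[(a)] In $\R^2$ there is a $(2m-1)$-pair of size $D(2,m-1)$.
\item[(b)] In $\R^3$ there is a $(2m-2)$-pair of size $D(3,m-1)$, and a $(2m-1)$-pair of size $D(3,m-1)+\lceil m(m+1)/4\rceil$.
\item[(c)] In $\R^n$ there is a $(2m-1)$-pair of size $K(n,m)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability for $n+1$ components]\label{thm:simplex}
Let $n\ge3$ and $0<t\le1$. Let $\mu,\nu$ be probability measures with at most $n+1$ atoms in $[-1,1]^n$. Then
\[
\|\mu H_t-\nu\|_4\gtrsim t^{9/5}.
\]
If every atom of $\nu$ has mass at least $\alpha_{\min}$, then also $\|\mu H_t-\nu\|_4\gtrsim(\alpha_{\min}t)^{3/2}$.
\end{theorem}

These are proved in Sections~\ref{sec:plane}--\ref{sec:simplex}. We can now state the main result.

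\begin{theorem}\label{thm:main}
Let $n,k\ge1$ and $m=m(n,k)$.
\begin{enumerate}
\item[(i)] We have $R_N(n,k)\asymp N^{-1/(2m)}$ in each of the following cases:
\begin{itemize}
\item $n=2$ and $k$ is arbitrary;
\item $n=3$ and $k\ge D(3,m-1)+\lceil m(m+1)/4\rceil$;
\item $n$ is arbitrary and $k\ge K(n,m)$.
\end{itemize}
\item[(ii)] For $n\ge3$ we have $R_N(n,n+1)\asymp N^{-5/18}$. If the model is restricted to mixtures whose nonzero weights are at least a fixed $\alpha_{\min}\in(0,\frac1{n+1}]$, the minimax rate is $N^{-1/3}$, with constants depending also on $\alpha_{\min}$.
\item[(iii)] In all cases $N^{-1/m}\lesssim R_N(n,k)\lesssim N^{-1/(2m)}$. For $n=3$ the lower bound improves to $N^{-1/(2m-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Parts (i) and (iii).} The upper bounds are Theorem~\ref{thm:upper}. All the lower bounds except $N^{-1/m}$ follow from Lemma~\ref{lem:twopoint} and Theorem~\ref{thm:pairs}. For that one we use the Richter--Tchakaloff theorem \cite{BT}: a positive measure on $\R^n$ with finite moments up to order $r$ agrees on $\cP_r$ with a positive measure having at most $D(n,r)$ atoms. Applied to $\cN(0,I)$, it gives an $(m-1)$-pair $(\delta_0,\nu)$ of size $D(n,m-1)\le k$.

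\textbf{Upper bounds in (ii).} Take a finite set of mixtures from the model, restricted or not, that is an $N^{-1/2}$-net of that model for $\|\cdot\|_4$. Return the variance of a member closest to $P_N$. The distance $\eta$ between this member and the true mixture satisfies $\E\eta\lesssim N^{-1/2}$. Let $s$ be the smaller of their variances and $t$ the difference. Compose both functionals with $H_{-s}$ and apply Theorem~\ref{thm:simplex}. We get $t\lesssim\eta^{5/9}$, and $t\lesssim\eta^{2/3}/\alpha_{\min}$ in the restricted model. Now take expectations.

\textbf{Lower bounds in (ii).} The bound $N^{-5/18}$ is Lemma~\ref{lem:518} below. For the restricted model, let $\nu$ be uniform on the vertices of a centered regular simplex, scaled to have covariance $I$. Then $(\delta_0,\nu)$ is a $2$-pair with admissible weights, and Lemma~\ref{lem:twopoint} applies.
\end{proof}

Taking $m=1$ and $m=2$ gives the complete answer for up to about $n^2/2$ components.

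\begin{corollary}
For $n\ge3$,
\[
R_N(n,k)\asymp
\begin{cases}
N^{-1/2},& k\le n,\\
N^{-5/18},& k=n+1,\\
N^{-1/4},& n+2\le k\le n(n+3)/2 .
\end{cases}
\]
\end{corollary}

\subsection{Lower Bound in the Plane}\label{sec:plane}

We first describe an induction step that will be used twice. Let $G$ be a finite group of orthogonal maps of $\R^n$, and let $\cI_i$ be the space of $G$-invariant homogeneous polynomials of degree $i$. Averaging over $G$ shows that two $G$-invariant functionals agree on $\cP_r$ as soon as they agree on $\cI_0,\dots,\cI_r$.

A \emph{family of size $k$} is a pair $(\mu_\theta,\nu_\theta)$ of $G$-invariant measures, with $\theta$ in an open subset of a Euclidean space. Each measure is a sum of at most $k$ point masses, whose positions and positive masses depend smoothly on $\theta$. Positions may coincide. Let $\Phi_i(\theta)\in\cI_i^*$ be the restriction of $\mu_\theta H_1-\nu_\theta$ to $\cI_i$. The family is \emph{regular of degree $r$} at $\theta_0$ if $(\Phi_0,\dots,\Phi_r)$ vanishes at $\theta_0$ and has surjective differential there. In that case $(\mu_{\theta_0},\nu_{\theta_0})$ is an $r$-pair.

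\begin{lemma}[Gaining two degrees]\label{lem:extend}
Let $j\ge1$, and let a family of size $k$ be regular of degree $2j-1$ at $\theta_0$. Let $(\tilde\mu_\xi,\tilde\nu_\xi)$ be a family of size $\tilde k$, and let $\Psi_i(\xi)$ be the restriction of $\tilde\nu_\xi-\tilde\mu_\xi$ to $\cI_i$. Suppose that at some $\xi_0$ the map $(\Psi_{2j},\Psi_{2j+1})$ takes the value $(\Phi_{2j}(\theta_0),0)$ and has surjective differential. Then some family of size $k+\tilde k$ is regular of degree $2j+1$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, dilate the second family by $1/\varepsilon$, multiply its masses by $\varepsilon^{2j}$, and add it to the first. The discrepancy of the resulting family on $\cI_i$ is
\[
\Phi_i(\theta)+\varepsilon^{2j-i}\,(\tilde\mu_\xi H_{\varepsilon^2}-\tilde\nu_\xi)|_{\cI_i},\qquad 0\le i\le 2j+1 .
\]
Multiply the component $i=2j+1$ by $\varepsilon$. The resulting map extends smoothly to $\varepsilon=0$, where it equals
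\[
\big(\Phi_0(\theta),\dots,\Phi_{2j-1}(\theta),\ \Phi_{2j}(\theta)-\Psi_{2j}(\xi),\ -\Psi_{2j+1}(\xi)\big).
\]
This vanishes at $(\theta_0,\xi_0)$. Its differential in $(\theta,\xi)$ is block triangular with surjective diagonal blocks, hence surjective. By the implicit function theorem, for each small $\varepsilon>0$ there is a nearby zero, and the differential there is still surjective. Fix such an $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}(a)]
Let $G$ be trivial. We show by induction on $j$ that some family of size $D(2,j-1)$ is regular of degree $2j-1$. For $j=1$, take one point mass on each side, with free mass and position, at $\mu=\nu=\delta_0$.

Suppose the claim holds for $j$. Write $(\mu,\nu)$ for the pair at $\theta_0$ and put $F=\Phi_{2j}(\theta_0)$. For nonzero $q\in\cP_{j-1}$ we have $\nu(q^2)=\mu H_1(q^2)>0$. Since $\nu$ has at most $\dim\cP_{j-1}$ atoms, every function on its support is interpolated by a polynomial in $\cP_{j-1}$. So each nonzero form $h$ of degree $j$ is the leading part of some $q\in\cP_j$ that vanishes on the support of $\nu$. As $\mu H_1-\nu$ vanishes on $\cP_{2j-1}$,
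\begin{equation}\label{eq:positive}
F(h^2)=(\mu H_1-\nu)(q^2)=\mu H_1(q^2)>0 .
\end{equation}

Identify a binary form $f$ of degree $i$ with the polynomial $f(1,s)$ of degree at most $i$. By \eqref{eq:positive}, $F$ is a functional on polynomials of degree at most $2j$ that is positive on nonzero squares. Extend it arbitrarily to degree $2j+1$ and take its Gauss quadrature. This gives distinct real numbers $s_0^*,\dots,s_j^*$ and weights $a_i>0$ with
\[
F(f)=\sum_{i=0}^ja_if(1,s_i^*),\qquad f\in\cI_{2j}.
\]
Now take the family of size $j+1$
\[
\tilde\nu=\sum_{i=0}^jb_i\,\delta_{(1,s_i)},\qquad
\tilde\mu=2^{-2j-1}\sum_{i=0}^jb_i'\,\delta_{(2,2s_i')},
\]
near $b=b'=2a$ and $s=s'=s^*$. Regard $L=\sum b_i\delta_{s_i}$ and $L'=\sum b_i'\delta_{s_i'}$ as functionals on polynomials of degree at most $2j+1$. No nonzero polynomial of that degree has $j+1$ double roots. Hence $(b,s)\mapsto L$ and $(b',s')\mapsto L'$ are local diffeomorphisms. In these coordinates
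\[
\Psi_{2j}=(L-\tfrac12L')|_{\deg\le2j},\qquad \Psi_{2j+1}=L-L' .
\]
This linear map is surjective, and its value at the base point is $(F,0)$. Lemma~\ref{lem:extend} gives a family that is regular of degree $2j+1$ and has size $D(2,j-1)+j+1=D(2,j)$.
\end{proof}

\subsection{Lower Bound in Three Dimensions}

Here we first find two measures with equal moments and no added noise. We then show that their atoms can move freely enough to absorb a little noise.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}(b)]
Let $X$ and $Y$ be the even and the odd integers in $[0,2m+3]$. Each set has $m+2$ elements. Put
\[
a=\sum_{i\in X}\binom{2m+3}{i}\delta_i,\qquad b=\sum_{i\in Y}\binom{2m+3}{i}\delta_i .
\]
Then $a-b$ is a finite difference of order $2m+3$. On polynomials of degree at most $2m+3$, it is a constant times the coefficient of $z^{2m+3}$.

For $z\in\R^3$ let
\[
\pi(z)=(z_1+z_2+z_3,\ z_1z_2+z_1z_3+z_2z_3,\ z_1z_2z_3),\qquad W(z)=\prod_{i<j}(z_i-z_j)^2 .
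\]
As in \cite{BSX}, let $\mu$ and $\nu$ be the images under $\pi$ of $Wa^{\otimes3}$ and $Wb^{\otimes3}$. Each has $\binom{m+2}{3}=D(3,m-1)$ atoms. For $f\in\cP_r$, the polynomial $g=W\cdot(f\circ\pi)$ has degree at most $r+4$ in each variable, and $(\mu-\nu)(f)=(a^{\otimes3}-b^{\otimes3})(g)$. Therefore $\mu=\nu$ on $\cP_{2m-2}$.

\textbf{Surjectivity.} We claim that the differential of $(\mu-\nu)|_{\cP_{2m-1}}$, with respect to all masses and positions, is surjective. Otherwise some nonzero $f\in\cP_{2m-1}$ vanishes with its gradient at all atoms of both measures. The factor $W$ vanishes with its gradient wherever two coordinates agree. So $g$ vanishes with its gradient on all of $X^3\cup Y^3$.

Let $p$ and $q$ be the monic polynomials of degree $m+2$ with zero sets $X$ and $Y$. They are coprime, so each polynomial of degree at most $2m+3$ is uniquely $pu+qv$ with $\deg u,\deg v\le m+1$. Applying this in each variable gives
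\[
g=\sum_{S\subseteq\{1,2,3\}}g_S(z)\prod_{i\in S}p(z_i)\prod_{i\notin S}q(z_i),
\]
where each $g_S$ has degree at most $m+1$ in each variable. Such a polynomial is determined by its values on $X^3$, or on $Y^3$. Evaluating $g$ on $X^3$ gives $g_\emptyset=0$. Evaluating $\partial_ig$ on $X^3$ then gives $g_{\{i\}}=0$. The same argument on $Y^3$ gives $g_S=0$ for $|S|\ge2$. Thus $g=0$. The image of $\pi$ has nonempty interior, so $f=0$, a contradiction.

By the implicit function theorem, for small $t>0$ we can move the masses and positions so that $\mu H_t=\nu$ on $\cP_{2m-2}$. This gives the first pair.

\textbf{One more degree.} Return to the unperturbed measures. Let $f\in\cP_{2m-1}$, and let $f^*$ be its homogeneous part of degree $2m-1$. The coefficient of $z_3^{2m+3}$ in $g$ is
\[
h(z_1,z_2)=(z_1-z_2)^2f^*(1,z_1+z_2,z_1z_2),
\]
which has degree at most $2m+1$ in each variable. Up to that degree, both $a$ and $b$ agree with the Gauss quadrature $\gamma$ of $a$ having $m+1$ nodes. Since $g$ is symmetric and
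\[
a^{\otimes3}-b^{\otimes3}=(a-b)\otimes a\otimes a+b\otimes(a-b)\otimes a+b\otimes b\otimes(a-b),
\]
the value $(\mu-\nu)(f)$ is a constant times $\gamma^{\otimes2}(h)$. Only unordered pairs of distinct nodes contribute. The degree of $f^*$ is odd, so real coefficients can be absorbed into its argument. We obtain vectors $u_i\in\R^3$ with
\[
(\mu-\nu)(f)=\sum_{i=1}^{m(m+1)/2}f^*(u_i),\qquad f\in\cP_{2m-1}.
\]
Split the indices into two sets of size at most $\lceil m(m+1)/4\rceil$. For $i$ in the first set, add $\varepsilon^{2m-1}\delta_{u_i/\varepsilon}$ to $\nu$. For $i$ in the second, add $\varepsilon^{2m-1}\delta_{-u_i/\varepsilon}$ to $\mu$.

For the enlarged measures, $(\mu H_t-\nu)|_{\cP_{2m-1}}$ is a polynomial in $\varepsilon$, $t$, and the masses and positions of the original atoms. It vanishes at the original configuration when $\varepsilon=t=0$. Its differential in those masses and positions is surjective there, by the claim. The implicit function theorem gives a zero with $\varepsilon,t>0$, which is the second pair.
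\end{proof}

\subsection{Lower Bound in High Dimension}

Put $d=n+1$. Identify $\R^n$ with the hyperplane $V=\{x\in\R^d:\sum x_i=0\}$, and let $G$ be the group of coordinate permutations. Composing with the orthogonal projection onto $V$ identifies $\cI_r$ with the symmetric forms $f$ of degree $r$ on $\R^d$ that satisfy $\sum_i\partial_if=0$.

For $j\ge1$, let $U_j\subset\R^d$ consist of:
\begin{itemize}
\item the $0$--$1$ vectors with exactly $j$ ones;
\item for each $1\le\ell<j$, the nonnegative integer vectors with exactly $\ell$ nonzero entries and sum $2j+1-\ell$.
\end{itemize}
Then $K(n,m)=1+\sum_{j=1}^{m-1}|U_j|$.

\begin{lemma}\label{lem:symmetric}
Let $r\in\{2j,2j+1\}$. If $f\in\cI_r$ vanishes on $U_j$, then $f=0$.
\end{lemma}

\begin{proof}
Suppose $f\neq0$, and let $\ell\ge1$ be the least number of distinct variables in a monomial of $f$. We first show that no monomial of $f$ in $\ell$ variables has an exponent equal to one. Let $c$ be the coefficient of $x^\beta x_i$, where $x^\beta$ involves $\ell-1$ variables other than $x_i$. By symmetry and the minimality of $\ell$, the coefficient of $x^\beta$ in $\sum_h\partial_hf$ is $(d-\ell+1)c$. So $c=0$.

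It follows that
\[
f(x_1,\dots,x_\ell,0,\dots,0)=(x_1\cdots x_\ell)^2g(x_1,\dots,x_\ell),
\]
where $g$ is a nonzero symmetric form of degree $r-2\ell$. In particular $\ell\le j$.

If $\ell=j$, then $g$ is a constant or a multiple of $\sum x_i$. So $g(1,\dots,1)\ne0$, a contradiction.

If $\ell<j$, then $g$ vanishes at the positive integer points of the hyperplane $\sum_{i\le\ell}x_i=2j+1-\ell$. These points are a translate of the simplex lattice $\{\beta\in\mathbb Z_{\ge0}^\ell:|\beta|=2j+1-2\ell\}$. Values on that lattice determine a polynomial of degree at most $2j+1-2\ell$ on its hyperplane. So $g$ vanishes on a hyperplane that misses the origin. By homogeneity $g=0$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}(c)]
Since $\cI_1=0$, the family $(a\delta_0,b\delta_0)$ is regular of degree one at $a=b=1$. It suffices to show that Lemma~\ref{lem:extend} applies at each $j\ge1$ with $\tilde k=|U_j|$.

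For each orbit $O\subset U_j$, let $\omega_O$ be the projection onto $V$ of the uniform measure on $O$. By Lemma~\ref{lem:symmetric}, the $\omega_O$ span $\cI_{2j}^*$, and they also span $\cI_{2j+1}^*$. Let $\tilde\nu$ be the sum of the $\omega_O$, each dilated by a factor $\rho_O>0$ and given mass $a_O>0$. The numbers $A_O=a_O\rho_O^{2j}$ and $B_O=a_O\rho_O^{2j+1}$ are smooth coordinates, ranging freely over the positive reals. Define $\tilde\mu$ in the same way, with coordinates $A_O'$ and $B_O'$. Then
\[
\Psi_{2j}=\sum_O(A_O-A_O')\,\omega_O,\qquad \Psi_{2j+1}=\sum_O(B_O-B_O')\,\omega_O .
\]
This map takes every value, and its differential is everywhere surjective.
\end{proof}

\subsection{Mixtures with $n+1$ Components}\label{sec:simplex}

For a probability measure with mean $\bar x$, we call $\int(x-\bar x)^{\otimes3}$ its third cumulant. It is unchanged by convolution with a Gaussian. Matrices and tensors carry their operator norms. We start with the construction that produces the exponent.

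\begin{lemma}\label{lem:518}
$R_N(n,n+1)\gtrsim N^{-5/18}$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis and $\mathbf 1=\sum e_i$. For small $w>0$ put
\[
\nu_0=(1-nw)\delta_0+w\sum_i\delta_{e_i},\qquad
\mu_0=\Big(1-\frac{nw}8\Big)\delta_0+\frac w8\sum_i\delta_{2e_i-\frac74w\mathbf 1}.
\]
Write $p_j=\sum_iu_i^j$ and $M_j=\int\langle u,x\rangle^j$. For $\nu_0$ we have $M_j=wp_j$. For $\mu_0$,
\[
M_1=\tfrac w4p_1+O(w^2),\quad M_2=\tfrac w2p_2+O(w^2),\quad M_3=wp_3-\tfrac{21}8w^2p_1p_2+O(w^3).
\]
The third cumulant is $M_3-3M_1M_2+2M_1^3$. For both measures it equals $wp_3-3w^2p_1p_2+O(w^3)$. The covariance of $\nu_0$ minus that of $\mu_0$ is $\frac w2(I+O(w))$.

Center each measure. Apply to both a linear map $I+O(w)$ that makes the difference of covariances exactly $\frac w2I$, and then dilate both by $w^2$. Call the results $\nu$ and $\mu$, and put $t=w^5/2$. Then $\mu H_t=\nu$ on $\cP_2$, and the third moments differ by $O(w^3\cdot w^6)$. The fourth absolute moments of $\mu$ and $\nu$ are $O(w\cdot w^8)$, and $t^2=O(w^{10})$. So $\Gamma=O(w^9)$ in Lemma~\ref{lem:twopoint} with $r=4$. Take $w$ to be a small constant times $N^{-1/18}$.
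\end{proof}

The matching upper bound rests on the following lemma, proved in Appendix~\ref{app:cubic}.

\begin{lemma}[The third cumulant determines the covariance]\label{lem:cubic}
Let $n\ge3$. Let $\nu$ and $\mu$ be probability measures on $\R^n$ with at most $n+1$ atoms and third cumulants $T$ and $T'$. Suppose $\nu$ has covariance $I$ and smallest weight $w$, and $\mu$ has covariance $Q'\preceq I$. Then
\[
\|I-Q'\|\lesssim w^{-3/2}\,\|T-T'\| .
\]
\end{lemma}

We also need an elementary identity. If $\sum_{i=0}^n\alpha_i\delta_{x_i}$ is a centered probability measure with nonsingular covariance $Q$, then
\begin{equation}\label{eq:leverage}
x_i^\top Q^{-1}x_i=1/\alpha_i-1 .
\end{equation}
Indeed, the square matrix with columns $\sqrt{\alpha_i}\,(1,Q^{-1/2}x_i)$ has orthonormal rows, hence orthonormal columns.

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
Translate both measures by the same vector so that $\nu$ is centered. This changes $\eta=\|\mu H_t-\nu\|_4$ by at most a constant factor. We may assume $\eta\le c_0t$ for a small constant $c_0$, since otherwise both claims hold.

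Let $Q,T$ and $Q',T'$ be the covariance and third cumulant of $\nu$ and $\mu$. The mean of $\mu$ is $O(\eta)$, and
\[
Q-Q'=tI+O(\eta),\qquad T-T'=O(\eta).
\]
So $\frac t2I\preceq Q-Q'\preceq\frac{3t}2I$, and the least eigenvalue $\lambda$ of $Q$ is at least $t/2$. In particular $\nu$ has $n+1$ affinely independent atoms $x_i$. Let $w$ be its smallest weight.

\textbf{Fourth moments.} Let $u$ be a unit vector. By affine interpolation, some polynomial $q(x)=\langle u,x\rangle^2-\langle b,x\rangle-a$ vanishes at all the $x_i$. Integrating against $\nu$ gives $a=u^\top Qu\lesssim1$. Since $\nu(q^2)=0$,
\[
\mu H_t(q^2)\lesssim\eta\,(1+|b|^2).
\]
On the other hand, keep only the terms with $|\beta|=1,2$ in identity \eqref{eq:hermite} of the Appendix. This gives
\[
\mu H_t(q^2)\ \ge\ t\,\mu\big(|2\langle u,x\rangle u-b|^2\big)+2t^2\ \ge\ t\big(4u^\top Q'u+\tfrac12|b|^2-O(\eta^2)+2t\big).
\]
For small $c_0$ the term $\eta|b|^2$ can be absorbed. Since $a\le u^\top Q'u+3t/2$, we get $|b|^2+a\lesssim\eta/t$.

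Take $u$ parallel to $x_i$. Then $q(x_i)=0$ gives $|x_i|^2\le|b||x_i|+a$, so $|x_i|^2\lesssim\eta/t$. By \eqref{eq:leverage} and $w\le1/2$,
\begin{equation}\label{eq:weight}
\frac1w\lesssim\frac{\eta}{t\lambda}.
\end{equation}

\textbf{Third moments.} Apply $Q^{-1/2}$ to both measures. Their covariances now differ by at least $t/(2\lambda)$ in norm, and their third cumulants by $O(\eta\lambda^{-3/2})$. Lemma~\ref{lem:cubic} gives
\begin{equation}\label{eq:third}
t\,\lambda^{1/2}\,w^{3/2}\lesssim\eta .
\end{equation}
As $\lambda\ge t/2$, this proves the second claim. Combining \eqref{eq:weight} and \eqref{eq:third} gives $t^{5/2}\lambda^2\lesssim\eta^{5/2}$. Hence $t^{9/2}\lesssim\eta^{5/2}$, which is the first claim.
\end{proof}

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}\label{app:aux}

We write $\mathrm{He}_\beta$ for the multivariate Hermite polynomials. They are orthogonal for the standard Gaussian density $\varphi$, with squared norms $\beta!$.

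\begin{lemma}\label{lem:heat}
Let $L$ be a functional on $\cP_{2m}$ with $L(1)=1$, $\|L\|_{2m}\le B$, and $L(f^2)\ge0$ for all $f\in\cP_m$. There is $c=c(n,m,B)>0$ such that $LH_t(q^2)\ge c\,t^m\|q\|^2$ for all $q\in\cP_m$ and $0\le t\le2$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E[q(x+\sqrt tZ)\mathrm{He}_\beta(Z)]=t^{|\beta|/2}\partial^\beta H_tq(x)$. By Parseval's identity,
\begin{equation}\label{eq:hermite}
H_t(q^2)=\sum_{|\beta|\le m}\frac{t^{|\beta|}}{\beta!}\,(\partial^\beta H_tq)^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $L(f^2)\ge L(f)^2$ for $f\in\cP_m$. Hence
\[
LH_t(q^2)\ge\frac{(t/2)^m}{m!}\sum_{|\beta|\le m}L(\partial^\beta H_tq)^2 .
\]
Let $J=\sum_{|\gamma|\le m}L(x^\gamma)\partial^\gamma/\gamma!$. By Taylor's formula, $L(\partial^\beta H_tq)=(\partial^\beta JH_tq)(0)$. So the last sum is at least $\|JH_tq\|^2$. On $\cP_m$, the operator $JH_t$ is the identity plus a nilpotent operator whose norm is bounded in terms of $n$, $m$ and $B$. Its inverse is therefore bounded in the same terms.
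\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
In this proof constants may depend on $r$. Let $U\sim\nu$ and $U'\sim\mu*\cN(0,tI)$, and let $p,p'$ be the densities of the two mixtures. Put $E_u(x)=e^{\langle u,x\rangle-|u|^2/2}$. Then $p/\varphi=\E E_U$ and $p'/\varphi=\E E_{U'}$. Since $U$ is centered, Jensen's inequality gives $p/\varphi\ge e^{-n/2}$.

We have $E_u=\sum_\beta u^\beta\mathrm{He}_\beta/\beta!$. The part of this sum with $|\beta|\ge r$ has $L^2(\varphi)$ norm
\[
\Big(\sum_{j\ge r}|u|^{2j}/j!\Big)^{1/2}\le|u|^re^{|u|^2/2}.
\]
By Minkowski's inequality,
\[
\Big\|\frac{p'-p}{\varphi}\Big\|_{L^2(\varphi)}\lesssim\|\mu H_t-\nu\|_{r-1}+\E|U|^re^{|U|^2/2}+\E|U'|^re^{|U'|^2/2}\lesssim\Gamma .
\]
For the last step, write $U'=Y+\sqrt tZ$ with $Y\sim\mu$, and use $|U'|^2/2\le n+|Z|^2/4$.

Thus $\chi^2(p'\|p)\lesssim\Gamma^2$, and $\chi^2(p'\|p)\le1/N$ if $c$ is small. For samples of size $N$ the $\chi^2$ divergence is then at most $e-1$, so the total variation distance is at most $\frac12\sqrt{e-1}<\frac34$. The two expected errors of any estimator therefore sum to at least $t/4$.

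Given an $(r-1)$-pair, normalize it, translate both measures so that $\nu$ is centered, and dilate by a small $\delta$. With $t=\delta^2$, the quantity $\Gamma$ is a constant times $\delta^r$. Take $\delta$ to be a small constant times $N^{-1/(2r)}$.
\end{proof}

\section{Recovering the Covariance from the Third Cumulant}\label{app:cubic}

We prove Lemma~\ref{lem:cubic}. Center each measure, and write $\nu=\sum_{i=0}^n\alpha_i\delta_{x_i}$ and $\mu=\sum_{i=0}^n\alpha_i'\delta_{y_i}$, allowing $\alpha_i'=0$. Put $\kappa=w^{-3/2}\|T-T'\|$. Since $\|I-Q'\|\le1$, we may assume that $\kappa$ is smaller than a constant depending on $n$.

\subsection{The case $n=3$}

Write $[abc]$ for the determinant of three vectors in $\R^3$. The product $[abc][abd][acd][bcd]$ is a cubic form in each of $a,b,c,d$. It is symmetric in them and vanishes when two coincide. It therefore defines a symmetric four-linear function on symmetric tensors of order three. Its restriction to the diagonal, divided by $24$, is Aronhold's quartic invariant $S$. It satisfies
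\[
S\Big(\sum_{i=0}^3\alpha_ix_i^{\otimes3}\Big)=\alpha_0\alpha_1\alpha_2\alpha_3\,[x_0x_1x_2][x_0x_1x_3][x_0x_2x_3][x_1x_2x_3].
\]

Consider any centered probability measure on four points, with covariance $Q$. Let $M$ be the matrix with columns $(1,x_i)$. Then $M\alpha=(1,0,0,0)^\top$. Multiplying by the adjugate of $M$ shows that the bracket omitting $x_i$ equals $(-1)^i\alpha_i\det M$. Also $\det Q=(\det M)^2\prod\alpha_i$. Hence the third cumulant of the measure has
\[
S=\Big(\prod\alpha_i\Big)^2(\det M)^4=(\det Q)^2 .
\]
This holds for degenerate configurations as well. In our situation, $S(T)=1$ and $S(T')=(\det Q')^2$.

By \eqref{eq:leverage}, $\|T\|\le\sum\alpha_i|x_i|^3\lesssim w^{-1/2}$. The same bound holds for $T'$, because $\|T-T'\|\le1$. Since $0\preceq Q'\preceq I$ and $S$ is a quartic form,
\[
\|I-Q'\|\le1-(\det Q')^2=S(T)-S(T')\lesssim w^{-3/2}\|T-T'\| .\qquad\qed
\]

\subsection{The case $n\ge4$}

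Let $V=\{v\in\R^{n+1}:\sum v_i=0\}$, and let $\Pi$ be the orthogonal projection onto $V$. Let $e_0,\dots,e_n$ now denote the projections of the coordinate vectors. Then $\langle v,e_i\rangle=v_i$ for $v\in V$, and $\sum e_ie_i^\top=I$ on $V$. The only linear relation among the $e_i$ is $\sum e_i=0$.

The vectors $\alpha_ix_i$ have the same single relation. So there is a linear isomorphism $B:\R^n\to V$ with $B(\alpha_ix_i)=e_i$. Apply $B$ to both measures, keeping the names $y_i,T,T',Q'$. The covariance of $\nu$ becomes
\[
Q=BB^\top=\sum_i\alpha_i^{-1}e_ie_i^\top,\qquad I\preceq Q\preceq w^{-1}I .
\]
Hence $\|B\|\le w^{-1/2}$, and
\[
T=\sum_i\Lambda_ie_i^{\otimes3},\qquad\Lambda_i=\alpha_i^{-2}\ge1,\qquad\|T-T'\|\le\kappa .
\]
We must show $\|Q^{-1/2}(Q-Q')Q^{-1/2}\|\lesssim\kappa$. No estimate below uses an upper bound on the $\Lambda_i$.

\textbf{Step 1: slices of rank two.} For each two-element set $P\subset\{0,\dots,n\}$, choose a unit vector $v^P\in V$ orthogonal to the $n-1$ vectors $y_j$ with $j\notin P$. Write $v=v^P$. The matrix $T'(v,\cdot,\cdot)$ has rank at most two. So the third singular value of
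\[
T(v,\cdot,\cdot)=\sum_i\Lambda_iv_i\,e_ie_i^\top=\Pi A\Pi,\qquad A=\mathrm{diag}(\Lambda_iv_i),
\]
is at most $\kappa$.

Let $d_1\ge\dots\ge d_{n+1}$ be the numbers $\Lambda_i|v_i|$ in decreasing order. Since $A-\Pi A\Pi$ has rank at most two, Weyl's inequality gives $d_5\le\kappa$. Any four of the $e_i$ are linearly independent, because $n\ge4$. So the sum of the four largest terms has third singular value $\gtrsim d_3$. The sum of the remaining terms has norm at most $d_5$. Therefore $d_3\lesssim\kappa$.

It follows that there is a two-element set $\phi(P)$ with
\begin{equation}\label{eq:sparse}
|v_i^P|\lesssim\kappa/\Lambda_i\qquad\text{for }i\notin\phi(P).
\end{equation}
Since $v^P$ is a unit vector in $V$, its other two coordinates are $2^{-1/2}+O(\kappa)$ and $-2^{-1/2}+O(\kappa)$.

\textbf{Step 2: matching the labels.} Let $P$ and $P'$ be disjoint. Every $y_j$ is orthogonal to $v^P$ or to $v^{P'}$, so $T'(v^P,v^{P'},\cdot)=0$. Thus
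\[
\Big|\sum_i\Lambda_iv_i^Pv_i^{P'}e_i\Big|\le\kappa .
\]
By \eqref{eq:sparse}, the terms with $i\notin\phi(P)\cap\phi(P')$ are $O(\kappa)$. If the intersection were nonempty, one or two terms would remain. Their coefficients would be at least $1/4$ in absolute value, and their vectors $e_i$ would be independent. This is impossible for small $\kappa$.

So $\phi$ maps disjoint pairs to disjoint pairs. In other words, it is an endomorphism of the Kneser graph on the two-element subsets of a set of size $n+1\ge5$. Every endomorphism of this graph is an automorphism, and every automorphism is induced by a permutation of the set \cite[Chapter 7]{GR}. After relabeling the atoms of $\mu$, we may assume $\phi(P)=P$ for all $P$.

\textbf{Step 3: directions and coefficients.} Fix $j$ and some $p\ne j$. Consider the $n-1$ vectors $v^{\{p,q\}}$ with $q\notin\{j,p\}$. They are within $O(\kappa)$ of $\pm(e_p-e_q)/\sqrt2$, so their Gram matrix has a bounded inverse. Their orthogonal complement in $V$ is a line that contains $y_j$. By \eqref{eq:sparse}, their inner products with $e_j$ are $O(\kappa/\Lambda_j)$. So the projection $f_j$ of $e_j$ onto this line satisfies
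\begin{equation}\label{eq:direction}
|f_j-e_j|\lesssim\kappa/\Lambda_j .
\end{equation}
Write $\alpha_j'y_j^{\otimes3}=\Lambda_j'f_j^{\otimes3}$. By \eqref{eq:direction},
\[
\sum_j(\Lambda_j'-\Lambda_j)f_j^{\otimes3}=T'-T+\sum_j\Lambda_j\big(e_j^{\otimes3}-f_j^{\otimes3}\big)=O(\kappa).
\]
The tensors $e_j^{\otimes3}$ are linearly independent, as one sees by evaluating at the vectors $e_p-e_q$ and $2e_0-e_1-e_2$. The tensors $f_j^{\otimes3}$ are within $O(\kappa)$ of them. Hence $|\Lambda_j'-\Lambda_j|\lesssim\kappa$. In particular $\Lambda_j'>0$, and so $\alpha_j'>0$.

\textbf{Step 4: the covariance.} Write $\alpha_j'y_j=\rho_jf_j$. Then $\Lambda_j'=\rho_j^3/\alpha_j'^2$, so $\rho_j>0$. Let $\rho$ be the average of the $\rho_j$. Since $\mu$ is centered, $\sum\rho_jf_j=0$, and hence $\sum\rho_je_j=O(\kappa\rho)$. The coordinates of this vector are $\rho_j-\rho$, so $\rho_j=\rho(1+O(\kappa))$. Therefore
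\[
\alpha_j'=\rho_j^{3/2}\Lambda_j'^{-1/2}=\rho^{3/2}\alpha_j(1+O(\kappa)).
\]
Summing over $j$ gives $\rho=1+O(\kappa)$. Using \eqref{eq:direction} once more,
\[
Q'=\sum_j\frac{\rho_j^2}{\alpha_j'}f_jf_j^\top=\sum_j(1+O(\kappa))\,\alpha_j^{-1}e_je_j^\top+O(\kappa).
\]
Since $Q\succeq I$, this gives $\|Q^{-1/2}(Q-Q')Q^{-1/2}\|\lesssim\kappa$, as required. \qed

\end{document}
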